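# A Short Proof and a Correction of the Error Bound for Spectral Learning via Schur Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameters of a mixture of product distributions can be estimated from the Schur decomposition of one observable matrix. Colombo and Vlassis (2015) state an error bound for this estimator that is linear in the condition number of a conditional probability matrix. We show that their statement is false in every dimension $d\ge 4$, so it cannot be proved as it stands. It becomes true when the condition number is squared, and no smaller exponent suffices. The corrected bound keeps the original hypotheses and constant, and it holds at every noise level with no remainder term. Its proof uses one QR factorization and one sum of squares. For small noise we also recover the original inequality when $d\le 3$, and a linear bound with a larger constant when the Schur form is ordered by column pivoting.

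## 1 INTRODUCTION

Spectral methods learn a mixture model from the joint eigenvalues of matrices built from the data (Chang, 1996; Mossel and Roch, 2006). Noise prevents these matrices from commuting. The usual remedy is to decompose one linear combination of them and apply the resulting change of basis to all of them. Corless et al. (1997) used a Schur decomposition for this purpose, and Colombo and Vlassis (2015) analyzed that choice for mixture models.

Their analysis follows Konstantinov et al. (1994). It linearizes the Schur factor, represents a commutator equation by a matrix of order $d(d-1)/2$, and estimates the smallest singular value of that matrix. Colombo and Vlassis (2016) apply similar tools to a different estimator, based on joint triangularization, and obtain first-order bounds containing a fourth power of the condition number. He et al. (2024) give short first-order arguments for Rayleigh quotients at eigenvectors. These apply to the first Schur vector, but the interior Schur vectors are in general not eigenvectors.

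We give an elementary analysis of all the Schur vectors that needs no linearization. A triangular similarity makes the noiseless matrices symmetric, after which three classical ideas finish the work: the comparison of a symmetric and a triangular matrix in Kahan (1975), the sum of squares of Hoffman and Wielandt (1953), and division by the eigengap as in Davis and Kahan (1970). Each takes a line or two and is proved where it is used.

The result is not Theorem 1 of Colombo and Vlassis (2015) as printed. It contains one more factor of the condition number, and Section 3 shows that this factor is necessary.

## 2 THE SCHUR ESTIMATOR AND ITS ERROR

**The estimator in brief.** Let $\hat P$ be the empirical distribution of three variables with values in $\{1,\dots,d\}$, where $d\ge2$. The model is

$$\hat P=P+\epsilon\,\Delta P,\qquad P_{ijk}=\sum_{h=1}^d w_hX_{ih}Y_{jh}Z_{kh}. \tag{1}$$

Here $X,Y,Z$ are column-stochastic $d\times d$ matrices, $X$ is invertible, $\Delta P$ is a probability tensor, and the nonnegative weights satisfy $\sum_h w_h+\epsilon=1$. Define the slices $[\hat P_i]_{jk}=\hat P_{jik}$ and assume that their sum is invertible. The observable matrices and their noiseless counterparts are

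$$\hat M_i=\hat P_i\Big(\sum_l\hat P_l\Big)^{-1},\qquad M_i=XD_iX^{-1},\qquad D_i=\mathrm{diag}(Y_{i1},\dots,Y_{id}). \tag{2}$$

Choose $\theta\in\mathbf R^d$ so that $\hat M=\sum_i\theta_i\hat M_i$ has real distinct eigenvalues. Let $\hat U=[\hat u_1,\dots,\hat u_d]$ be any *Schur factor* of $\hat M$, that is, an orthogonal matrix for which $\hat T=\hat U^T\hat M\hat U$ is upper triangular. The estimator is

$$\hat Y_{ij}=\hat u_j^T\hat M_i\hat u_j. \tag{3}$$

Since $\sum_i\hat M_i=I$, the columns of $\hat Y$ already sum to one.

**The published bound and its correction.** We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $k(X)=\|X\|_2\|X^{-1}\|_2$. Let $\hat\gamma$ be the smallest distance between two eigenvalues of $\hat M$, and put

$$M=\sum_i\theta_iM_i,\qquad \Delta M_i=\hat M_i-M_i,\qquad \Delta M=\hat M-M,$$

$$E=\max_i\|\Delta M_i\|,\qquad \lambda_{\max}=\max_{i,j}Y_{ij},\qquad a_1=\|\theta\|\sqrt{\frac{8d^2}{d-1}}.$$

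Because $\|\Delta M\|\le\sum_i|\theta_i|E\le\sqrt d\,\|\theta\|E$, we have

$$\sqrt8\,\|\Delta M\|\le a_1E. \tag{4}$$

Colombo and Vlassis (2015, Theorem 1) assert that, for a suitable permutation $\pi$,

$$|\hat Y_{ij}-Y_{i\pi(j)}|\le\Big(a_1\frac{k(X)\,\lambda_{\max}}{\hat\gamma}+1\Big)E \tag{5}$$

up to higher-order terms in $E$. Neither their algorithm nor their proof restricts the Schur factor. The correct statement is as follows.

**Theorem 1.** *Let $\hat M$ have real distinct eigenvalues, and let $\hat U$ be any Schur factor of $\hat M$. There is a permutation $\pi$ such that, for all $i$ and $j$,*

$$|\hat Y_{ij}-Y_{i\pi(j)}|\le\Big(\rho_j\,a_1\frac{k(X)\,\lambda_{\max}}{\hat\gamma}+1\Big)E,\qquad \rho_j:=\|X^T\hat u_j\|\,\|X^{-1}\hat u_j\|\le k(X). \tag{6}$$

*In particular, (5) holds with $k(X)^2$ in place of $k(X)$.*

*Proof.* The argument is in Appendix A. □

The theorem does not require $E$ to be small or $M$ to have distinct eigenvalues.

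The factor $\rho_j$ is lost in equations (45)–(49) of Colombo and Vlassis (2015). There the smallest singular value of the commutator matrix is identified with its distance to one particular singular matrix. Such a distance bounds the singular value from above, whereas their argument needs a bound from below.

**When the linear bound survives.** The Schur factor depends on the order of the eigenvalues, and a good order is given by column pivoting (Businger and Golub, 1965). Scale the eigenvectors of $\hat M$ to unit $\ell_1$ norm. List them as the columns of $\hat V$, each time taking a remaining vector at the largest Euclidean distance from the span of those already listed. In the QR factorization $\hat V=\hat UG$, the matrix $\hat U$ is a Schur factor of $\hat M$, which we call *pivoted*.

**Proposition 1.** *Fix $X,Y,\theta$ such that $M$ has distinct eigenvalues. For all sufficiently small $E$:*

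*(a) every Schur factor satisfies (5) for $j=1$ and $j=d$, and for all $j$ if $d\le3$;*

*(b) a pivoted Schur factor has $\rho_j\le2^d$ for all $j$, and hence satisfies (5) with $2^da_1$ in place of $a_1$.*

*Proof.* Both parts are proved in Appendix B. □

The case $j=1$ is essentially the one-sided estimate of He et al. (2024, Lemma 4.1). For simple eigenvalues, their two-sided estimate bounds the error of the diagonalization estimator by $k(X)E+O(E^2)$. In view of the next section, an arbitrary Schur factor can therefore be more sensitive to $k(X)$ than diagonalization is.

## 3 A COUNTEREXAMPLE

**Theorem 2.** *For every $d\ge4$ there are $Y$, $\theta$ and $c_d>0$ with the following property. There are matrices $X$ with arbitrarily large $k(X)$, each admitting a family of distributions (1) with $E\to0$ and $\hat\gamma=1$, for which*

$$\lim_{E\to0}\ \frac{\min_b|\hat Y_{22}-Y_{2b}|}{E}\ \ge\ c_d\,k(X)^2$$

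*when the Schur form lists the eigenvalues in increasing order.*

Here $a_1$, $\lambda_{\max}$ and $\hat\gamma$ do not depend on $X$. Thus (5) fails for every permutation, even if a remainder $o(E)$ depending on $X$ is allowed. It also fails with any power of $k(X)$ below two.

*Proof.* **The model.** Take an orthonormal basis $h_1,\dots,h_d$ with $h_1=\mathbf 1/\sqrt d$, where $\mathbf 1$ is the all-ones vector. For $c=1/(3\sqrt d)$ and $0<\tau<c$, let $N$ have columns

$$n_1=h_1,\qquad n_2=n_1+\tau h_2,\qquad n_3=h_1+c(h_2+h_3),\qquad n_4=n_3+\tau h_4,$$

and $n_a=h_1+ch_a$ for $a\ge5$. Each column has positive entries with sum $\sqrt d$, so $X=N/\sqrt d$ is column-stochastic. Solving for the $h_a$ gives

$$N^{-1}h_1=e_1,\qquad N^{-1}h_2=\frac{e_2-e_1}{\tau},\qquad N^{-1}h_3=\frac{e_3-e_1}{c}-\frac{e_2-e_1}{\tau},\qquad N^{-1}h_4=\frac{e_4-e_3}{\tau},$$

and $N^{-1}h_a=(e_a-e_1)/c$ for $a\ge5$. Hence $1/\tau\le k(X)\le C_d/\tau$, with $C_d$ depending only on $d$.

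Set $Y=(I+\mathbf 1\mathbf 1^T)/(d+1)$ and $\theta_i=(d+1)i$. Then $Mn_a=\mu_an_a$, where $\mu_a=a+d(d+1)/2$.

**The noise.** Let $g=h_1-(h_3+\sum_{a\ge5}h_a)/c$, so that $g^Tn_a$ equals $1$ for $a\le2$ and $0$ otherwise. For small $t>0$ put

$$\Delta M_4=-\Delta M_3=\frac{t}{d+1}\,h_4g^T,\qquad \Delta M_i=0\quad(i\ne3,4).$$

Then $\Delta M=t\,h_4g^T$ and $E=t\|g\|/(d+1)$.

This perturbation arises from a distribution (1). Define $\hat P_i=(M_i+\Delta M_i)X/d$. These slices sum to $X/d$, so (2) returns $M_i+\Delta M_i$. With $Z=I$ and $w_h=(1-\epsilon)/d$, the slices of $\Delta P$ are $(XD_i+\Delta M_iX/\epsilon)/d$, and they have total mass one. Since $XD_i$ has positive entries, these slices are positive for $\epsilon=Kt$, where $K$ is a large constant independent of $t$.

**The error.** We have $\hat Mn_a=\mu_an_a$ for $a\ge3$, and $\hat Mn_a=\mu_an_a+(t/\tau)(n_4-n_3)$ for $a=1,2$. So $\hat M$ has the same eigenvalues as $M$, and $\hat\gamma=1$. Its first two eigenvectors are

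$$v_1=n_1+\frac t\tau\Big(\frac{n_3}2-\frac{n_4}3\Big),\qquad v_2=n_2+\frac t\tau\Big(n_3-\frac{n_4}2\Big).$$

Therefore $\hat u_2=\pm z/\|z\|$, where $z=v_2-\alpha v_1$ is the component of $v_2$ orthogonal to $v_1$. It satisfies $z^Tv_2=\|z\|^2$, and $z=\tau h_2+O(t)$ as $t\to0$ with $\tau$ fixed.

Now $\hat M_2=M_2=(I+\Pi)/(d+1)$, where $\Pi$ fixes $n_2$ and annihilates the other $n_a$. Since $\Pi z=n_2$,

$$\hat u_2^T\Pi\hat u_2=\frac{z^Tn_2}{\|z\|^2}=1-\frac t\tau\,\frac{z^T(n_3-n_4/2)}{\|z\|^2}=1-\frac{ct}{2\tau^2}+O(t^2).$$

Thus $\hat Y_{22}=Y_{22}-ct/(2(d+1)\tau^2)+O(t^2)$. Every other $Y_{2b}$ is at distance $1/(d+1)$ from $Y_{22}$, so

$$\lim_{t\to0}\frac{\min_b|\hat Y_{22}-Y_{2b}|}{E}=\frac{c}{2\|g\|\tau^2}\ge\frac{c}{2\|g\|C_d^2}\,k(X)^2. \tag{7}$$

The last coefficient depends only on $d$. □

For a numerical instance, take $d=4$ and $\tau=10^{-5}$. The limit in (7) is $1/(12\sqrt{37}\,\tau^2)>1.3\times10^8$. On the other hand, $a_1\lambda_{\max}<71.6$ and $k(X)\le\|N\|\|N^{-1}\|<5/\tau$, so the coefficient of $E$ in (5) is below $3.6\times10^7$. All entries of $\hat Y$ are positive for small $t$, so the clipping step of the original algorithm has no effect on the example.

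## 4 CONCLUSIONS

For an arbitrary Schur factor and $d\ge4$, the worst-case error of the Schur estimator is quadratic in the condition number. The upper bound has a short proof and is valid at every noise level. For small noise, pivoting restores a linear dependence at the cost of a factor $2^d$. We have not determined whether some data-dependent order of the eigenvalues always attains the original constant $a_1$.

## Appendix A - Proof of Theorem 1

Write $M=X\Lambda X^{-1}$ with $\Lambda=\sum_i\theta_iD_i=\mathrm{diag}(\mu_1,\dots,\mu_d)$. Let $\hat\Lambda=\mathrm{diag}(\hat\mu_1,\dots,\hat\mu_d)$ be the diagonal part of $\hat T$. Take a QR factorization

$$X^{-1}\hat U=QR.$$

Then $k(R)=k(X)$, and inverting gives $\hat U^TX=R^{-1}Q^T$. Consequently

$$\hat U^TM_i\hat U=R^{-1}(Q^TD_iQ)R,\qquad \rho_j=\|e_j^TR^{-1}\|\,\|Re_j\|\le k(X). \tag{8}$$

**A sum of squares.** By (8),

$$R\hat TR^{-1}=Q^T\Lambda Q+W,\qquad W:=R\,\hat U^T\Delta M\,\hat UR^{-1},\qquad \|W\|\le k(X)\|\Delta M\|.$$

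The matrix $R\hat TR^{-1}$ is upper triangular with diagonal $\hat\Lambda$. So the symmetric matrix $Q^T\Lambda Q-\hat\Lambda$ agrees with $-W$ on and below the diagonal, and

$$\sum_{a,b}Q_{ba}^2(\mu_b-\hat\mu_a)^2=\|\Lambda Q-Q\hat\Lambda\|^2=\|Q^T\Lambda Q-\hat\Lambda\|^2\le2\|W\|^2.$$

Call the pair $(b,a)$ *near* if $|\mu_b-\hat\mu_a|<\hat\gamma/2$, and *far* otherwise. Dividing by $\hat\gamma^2/4$ and using (4), we obtain

$$\sum_{(b,a)\text{ far}}Q_{ba}^2\le\eta^2,\qquad \eta:=\frac{a_1k(X)E}{\hat\gamma}. \tag{9}$$

**The permutation.** Write $D_i^\pi=\mathrm{diag}(Y_{i\pi(1)},\dots,Y_{i\pi(d)})$. We claim that some $\pi$ satisfies

$$\|Q^TD_iQ-D_i^\pi\|_2\le\lambda_{\max}\,\eta\qquad\text{for all }i. \tag{10}$$

If $\eta\ge1$, any $\pi$ will do, because both matrices are symmetric with spectrum in $[0,\lambda_{\max}]$.

Suppose $\eta<1$. The columns of $Q$ are unit vectors, so by (9) each $a$ belongs to a near pair $(\pi(a),a)$. By the definition of $\hat\gamma$, no $b$ is near two different indices $a$. Hence $\pi$ is a permutation and there are no other near pairs. Only far pairs then contribute to the sum

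$$\|Q^TD_iQ-D_i^\pi\|^2=\sum_{a,b}Q_{ba}^2\,(Y_{ib}-Y_{i\pi(a)})^2\le\lambda_{\max}^2\eta^2,$$

which proves (10).

**The error.** Since $R$ is triangular, $[R^{-1}D_i^\pi R]_{jj}=Y_{i\pi(j)}$. By (3) and (8),

$$\hat Y_{ij}-Y_{i\pi(j)}=e_j^TR^{-1}\,(Q^TD_iQ-D_i^\pi)\,Re_j+\hat u_j^T\Delta M_i\hat u_j.$$

By (8) and (10), the right side has absolute value at most $\rho_j\lambda_{\max}\eta+E$. This is (6). □

## Appendix B - Proof of Proposition 1

We use the continuity of simple eigenvalues and their eigenvectors. As $E\to0$, the gap $\hat\gamma$ tends to the positive gap of $M$. So eventually $\eta<1$, and the permutation of Appendix A satisfies $\hat\mu_j-\mu_{\pi(j)}\to0$.

(a) For small $E$ we have $|\mu_b-\hat\mu_j|\ge\hat\gamma/\sqrt2$ whenever $b\ne\pi(j)$. Fix $i$ and $j$. Let $F$ be diagonal, with $F_{bb}=(Y_{ib}-Y_{i\pi(j)})/(\mu_b-\hat\mu_j)$ for $b\neq\pi(j)$ and $F_{\pi(j)\pi(j)}=0$. Then $H=XFX^{-1}$ satisfies

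$$M_i-Y_{i\pi(j)}I=H(M-\hat\mu_jI)=(M-\hat\mu_jI)H,\qquad\|H\|_2\le\sqrt2\,k(X)\lambda_{\max}/\hat\gamma.$$

The vector $\hat u_1$ is a right eigenvector of $\hat M$, and $\hat u_d$ is a left eigenvector. Therefore

$$(M-\hat\mu_1I)\hat u_1=-\Delta M\hat u_1,\qquad \hat u_d^T(M-\hat\mu_dI)=-\hat u_d^T\Delta M.$$

For $j\in\{1,d\}$, the quantity $\delta_j=\hat u_j^TM_i\hat u_j-Y_{i\pi(j)}$ thus obeys

$$|\delta_j|\le\sqrt2\,k(X)\lambda_{\max}\|\Delta M\|/\hat\gamma\le\lambda_{\max}\eta/2.$$

Invariance of the trace gives $\sum_j\delta_j=0$, so $|\delta_2|\le\lambda_{\max}\eta$ when $d=3$. Adding $|\hat u_j^T\Delta M_i\hat u_j|\le E$ yields (5) in each case.

(b) Pivoting ensures that $|G_{ab}|\le|G_{aa}|$ for $b\ge a$. Hence

$$\|\hat V^T\hat u_j\|=\|e_j^TG\|\le\sqrt{d-j+1}\,|G_{jj}|\le2^{d-j}|G_{jj}|.$$

We bound $y=\hat V^{-1}\hat u_j=G^{-1}e_j$ by the standard back-substitution argument. Its entries satisfy $y_a=0$ for $a>j$, $|y_j|=1/|G_{jj}|$, and $|y_a|\le\sum_{b>a}|y_b|$ for $a<j$. Each step at most doubles the sum of absolute values, so $\|y\|\le2^{j-1}/|G_{jj}|$.

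The columns of both $X$ and $\hat V$ have unit $\ell_1$ norm. So $C=X^{-1}\hat V$ approaches the set of signed permutation matrices as $E\to0$, and eventually $k(C)\le2$. Since $X=\hat VC^{-1}$,

$$\rho_j\le k(C)\,\|\hat V^T\hat u_j\|\,\|\hat V^{-1}\hat u_j\|\le2^d. \qquad\square$$
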